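# A Short Proof of the Golden Ratio Theorem for Hierarchical Stochastic Point Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Stochastic Point Location (SPL) problem, a learner seeks a point λ\* ∈ [0,1) using left/right responses, each independently correct with probability p. The Hierarchical Stochastic Searching on the Line (HSSL) scheme of Yazidi, Granmo, Oommen and Goodwin does this by a random walk on a binary tree of intervals. Their main theorem says that if p exceeds the golden ratio conjugate, then the limiting expected estimate tends to λ\* as the resolution grows. This paper gives a short proof of the full theorem. Each node receives a weight that dominates its error, and at every node except the target leaf one step shrinks the expected weight by a fixed factor. No stationary probabilities are computed. Under the same hypotheses, the argument also bounds the mean absolute error at every finite time.

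**Keywords:** Stochastic Point Location, Learning Automata, Random Walk on a Tree, Drift Analysis.

## 1 Introduction

A search that receives unreliable advice must be able to undo its mistakes. In the SPL problem [5], a Learning Mechanism (LM) asks an Environment on which side of a chosen point the unknown λ\* lies, and is told the truth with probability p. The HSSL scheme [7] is a binary search that may retreat. From its current interval, the LM moves either to one of the two halves or back to the parent interval.

The main theorem of [7] states that HSSL is asymptotically optimal whenever

$$p>\Phi=\frac{\sqrt5-1}{2}\approx0.618 .$$

The obvious approach is to show that the tree distance from the LM to the correct leaf tends to decrease. This does not reach Φ. At an internal node containing λ\*, the LM moves closer with probability p², which exceeds 1/2 only when p > 1/√2 ≈ 0.707.

The distance charges the same amount for two different mistakes. Retreating from a correct interval loses a correct binary digit of λ\*. Entering a wrong half loses none, and the walk tends to come back by itself. The proof below therefore charges very little for the second mistake. What remains is a comparison between advancing, with probability p², and retreating, with probability 1 − p. The inequality p² > 1 − p is exactly p > Φ.

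## 2 Related Work

Oommen [5] introduced the SPL problem and solved it by a nearest-neighbor walk on a grid of mesh 1/N.

Yazidi *et al.* [7] introduced HSSL. The scheme, the theorem and the threshold Φ are theirs. The conference paper omits the proof, and the analysis appears in the longer version [8], which is the closest earlier work. As I recall that analysis (I did not have its full text at hand), it uses time reversibility to relate the stationary probabilities of adjacent nodes, on and off the path to the target, and then argues that the stationary mass concentrates near the target. I know of no other proof for the whole range p > Φ.

Noisy search by a backtracking walk on a tree goes back to Feige *et al.* [1], whose analysis follows the distance to the target. Vakili *et al.* [6, Lemma 2] prove geometric convergence for a related walk that also tests the endpoints and midpoint of an interval. Both arguments need each move to be correct with probability above 1/2, which fails for HSSL when Φ < p ≤ 1/√2.

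Exponential weights and inequalities of the form (4) below are the standard tools of geometric drift analysis; see Hajek [2] and Meyn and Tweedie [4]. I borrow that method, but use none of its theorems.

### 2.1 Contributions

- The theorem of [7] is proved for all p > Φ from one weight function with two parameters. The proof needs no reversibility, balance equations, summation over the tree or concentration inequality.
- The same lines give a stronger conclusion for p > Φ: a bound on the mean absolute error at every time, uniform in λ\*.

## 3 Combining Binary Search and Drift Analysis in HSSL

The model is that of [7]. Throughout, q = 1 − p.

### 3.1 Definitions

**Hierarchy:** Fix a depth D ≥ 1 and the resolution N = 2^D. The nodes at depth d, for 0 ≤ d ≤ D, are the intervals $[(j-1)2^{-d},\,j2^{-d})$ with $1\le j\le 2^d$. The root is [0,1). The children of a node of depth less than D are its two halves.

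**Good and Bad Nodes:** A node is *good* if it contains λ\*, and *bad* otherwise. The good nodes form a path from the root to a leaf, called the *target*.

**Boundary Convention:** If the LM is told to go up from the root, or down from a leaf, it stays where it is.

**Estimate:** $X_n$ is the node occupied at time n, and the estimate λ(n) is its midpoint.

### 3.2 Responses from the Environment and Moves in the Tree

The correct response at a point x is L if λ\* < x, and R if λ\* ≥ x. Each response is correct with probability p, independently of the others. In each step, the LM queries the left endpoint, midpoint and right endpoint of its interval, and moves according to Table 1.

**Table 1.** The decision rule of [7]. A dot stands for either response.

| Next node | Responses |
|---|---|
| Left child | [R, L, ·] |
| Right child | [·, R, L] |
| Parent | the other four triples |

Thus a half is selected exactly when the response is R at its left end and L at its right end. If that half contains λ\*, both responses must be correct, which has probability p². If it does not, a specified one must be correct and the other wrong, which has probability pq. So, before the boundary convention is applied:

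- from a good node, the LM selects the good half, the bad half and the parent with probabilities p², pq and q;
- from a bad node, it selects a (bad) half with total probability 2pq, and the parent with probability 1 − 2pq.

**Theorem 1.** *Let Φ < p ≤ 1 and λ\* ∈ [0,1). From any starting node, HSSL is asymptotically optimal:*

$$\lim_{N\to\infty}\ \lim_{n\to\infty}E[\lambda(n)]=\lambda^* .$$

*Moreover, there are constants a, ρ ∈ (0,1) and b > 1, depending only on p, such that for all D ≥ 1 and n ≥ 0,*

$$E|\lambda(n)-\lambda^*|\ \le\ \rho^n b^D+\frac{a^{D-1}}{1-\rho}. \tag{1}$$

**Proof.** Let 1/2 < a < 1 < b, with values to be chosen below. Give the root weight V = 1. Give every other node a times its parent's weight if it is good, and b times its parent's weight if it is bad.

*The weight dominates the error.* Let k be the depth of the smallest good interval containing $X_n$. That interval contains both λ(n) and λ\*, so

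$$|\lambda(n)-\lambda^*|\le 2^{-k}\le a^k\le V(X_n). \tag{2}$$

*The expected weight shrinks.* Away from the root and the leaves, one step multiplies the weight on average by

$$
\begin{aligned}
f(a,b)&=p^2a+pq\,b+q/a &&\text{at a good node,}\\
g(b)&=2pq\,b+(1-2pq)/b &&\text{at a bad node.}
\end{aligned}\tag{3}
$$

We have f(1,1) = g(1) = 1. Since p > Φ > 1/2,

$$\frac{\partial f}{\partial a}(1,1)=p^2-q>0,\qquad g'(1)=4pq-1<0 .$$

Fix a slightly below 1, so that f(a,1) < 1. Then fix b slightly above 1, so that

$$\rho:=\max\{f(a,b),\,g(b)\}<1 .$$

The boundary convention replaces the factor 1/a by 1 at the root, and the factor b by 1 at a bad leaf. Both changes only lower the average. From the target, the LM stays or moves to the parent, so its next weight is at most $a^{D-1}$. Hence, at every node,

$$E[V(X_{n+1})\mid X_n]\le\rho\,V(X_n)+a^{D-1}. \tag{4}$$

*Conclusion.* Taking expectations in (4) and iterating gives

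$$E[V(X_n)]\le\rho^nV(X_0)+\frac{a^{D-1}}{1-\rho}.$$

Together with (2) and $V(X_0)\le b^D$, this proves (1). Now let n → ∞ and then D → ∞.

It remains to note that the inner limit exists. For p < 1, the chain is finite, irreducible and aperiodic (the root has a loop), and the law of any such chain converges [3, Theorem 4.9]. For p = 1, the LM walks straight to the target and stays there. ∎

## 4 Finite-Time Results

This section is not needed for Theorem 1. The simulations in [7] show that HSSL recovers quickly after λ\* changes. Because (1) holds from every starting node, it gives a guarantee of this kind.

**Corollary 1.** *Let Φ < p ≤ 1. There are constants c, C, α > 0, depending only on p, such that for every N = 2^D ≥ 2, every λ\* ∈ [0,1) and every starting node,*

$$E|\lambda(n)-\lambda^*|\le C\,N^{-\alpha}\qquad\text{for all } n\ge c\log_2N .$$

**Proof.** Put c = log(b/a)/log(1/ρ). For n ≥ cD we have $\rho^nb^D\le a^D$. The claim follows from (1) with α = log₂(1/a) and C = 1 + 1/(a(1 − ρ)). ∎

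If λ\* jumps at a fixed time and then remains constant, the corollary applies with n counted from the jump. By comparison, the walk of [5] needs at least sN steps merely to travel a distance s. No claim is made that c, C or α is best possible.

## 5 Conclusions

For independent responses with p > Φ, the asymptotic optimality of HSSL follows from a weight that dominates the error and satisfies the one-step inequality (4). Two facts make such a weight possible. The first, 4pq < 1, says that the walk tends to climb out of wrong intervals. The second, p² > q, says that it gains correct digits more readily than it loses them, and this is the golden ratio condition.
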